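\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,natbib,geometry}

\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\br}{{\bf r}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cL}{{\cal L}}
\newcommand{\VAT}{\textit{VAT}}
\newcommand{\FAT}{\textit{FAT}}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\medskip\noindent[Step #1.]}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Understanding the Bad Samples of\\ Fast Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast adversarial training (\FAT) supplements virtual adversarial training (\VAT) of radius $\epsilon$ with bad samples, made by moving each input a distance $C$ along its adversarial direction. These samples are meant to pull the decision boundary into the gap between the classes. However, they are built from the very boundary that they move, and we ask where this feedback ends. We answer the question for the two-class linear logistic model on data that do not span the input space. Once the data are fitted, the gradient flow of \VAT\ converges to the maximum margin, whereas the limiting margin of \FAT\ is at most $\max\{C,\epsilon+C/4\}$, however wide the gap is. In an explicit range of parameters, \FAT\ computes the Chebyshev regression on its own pseudo-labels and adds to it a component orthogonal to all the data, which it amplifies from the initialization. Linearly independent inputs then all end at distance exactly $C$ from the boundary. On Gaussian mixtures where the test error of \VAT\ tends to zero, that of \FAT\ tends to an explicit positive constant, which can be $1/2$. The distance $C$ also appears in minimum-norm fits of ReLU networks of any depth.
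\end{abstract}

\section{Introduction}

Labels are often the most expensive ingredient of a deep classifier, and semi-supervised learning tries to replace most of them with unlabeled data. A common way to use such data is to keep the decision boundary away from them. Virtual adversarial training (\VAT, \citealp{miyato}) does this by making predictions insensitive to small perturbations. \textit{Bad GAN} \citep{dai} instead trains a generator to fill the low density regions with bad samples, which the classifier must reject.

\citet{kim} joined the two ideas in fast adversarial training (\FAT). They proved that, in linear logistic regression, the adversarial direction of \VAT\ points toward the decision boundary. They therefore move each input a distance $C$ in this direction and use the result as a bad sample, so that no generator is needed. In their picture, the \VAT\ term pushes the boundary off the data while the bad samples pull it into the gap.

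There is a circularity here that \textit{Bad GAN} does not have. The bad samples of \FAT\ are placed without any estimate of the density. They follow the current boundary, and the boundary is then trained on them. Where does this loop take the boundary? To our knowledge, the question has not been studied.

We answer it for the model that motivated \FAT, two-class linear logistic regression, when the inputs lie in a proper subspace. This is the case whenever the dimension exceeds the sample size or one pixel is always blank. The answer is that the boundary moves to meet its own bad samples, and therefore stays close to the data. We show that the limiting margin is bounded by a constant that depends only on the tuning parameters. In an explicit range of these parameters we identify the limit: it minimizes the largest distance from a bad sample to the boundary. If the gap is wide, the flow achieves this by tilting the boundary in a direction in which there are no data. Thus the pull can undo the push, and we compute the resulting test error on Gaussian mixtures.

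The main step is a global optimality theorem for a nonconvex margin problem. It treats the actual losses of \FAT, including the frozen teacher of \VAT, and it does not assume that the direction of the parameters converges.

Section 2 recalls the methods and the closest theory. Section 3 determines the limit of \FAT, Section 4 derives its consequences, and Section 5 concludes. The appendix contains the proofs and an extension to deep networks.

\section{Related works}

\subsection{\VAT\ approach}

Let $p(\cdot|\bx;\theta)$ be the softmax of the logits $g_k(\bx;\theta)$, and let $\hat\theta$ be the current parameter. The adversarial direction of \citet{miyato} is
\begin{equation}\label{eq:adv}
\br(\bx)=\underset{\|\br\|\le\epsilon}{\text{argmax}}\;
D_{\rm KL}\big(p(\cdot|\bx;\hat\theta)\,\|\,p(\cdot|\bx+\br;\hat\theta)\big),
\end{equation}
and their regularizer is $L^{\rm VAT}(\bx)=D_{\rm KL}\big(p(\cdot|\bx;\hat\theta)\,\|\,p(\cdot|\bx+\br(\bx);\theta)\big)$.

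\subsection{\textit{Bad GAN} and \FAT\ approaches}

Following \citet{salimans}, both methods add a fake class with logit zero. The real class $k$ then has probability $P_k=e^{g_k}/(1+\sum_l e^{g_l})$. \citet{dai} assume that the discriminator accepts the data and rejects the bad samples. They show that it classifies the clusters correctly if the bad samples fill the complement of the clusters in a convex region of the feature space.

\FAT\ uses the bad samples $\bx^{\rm bad}=\bx+C\,\br(\bx)/\|\br(\bx)\|$ and the losses
\[
L^{\rm true}=-\sum_k P_k\log P_k,\qquad L^{\rm fake}=\log\Big(1+\sum_k e^{g_k}\Big).
\]
For inputs $\bx_1,\dots,\bx_n$, of which those indexed by $\cL$ are labeled, its objective is
\begin{equation}\label{eq:J}
J(\theta;\hat\theta)=-\frac1{|\cL|}\sum_{i\in\cL}\log p(y_i|\bx_i;\theta)
+\frac1n\sum_{i=1}^n\Big[L^{\rm VAT}(\bx_i)+\lambda L^{\rm true}(\bx_i)+\lambda L^{\rm fake}(\bx_i^{\rm bad})\Big].
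\end{equation}
The case $\lambda=0$ is \VAT. \citet{kim} also discard any bad sample with $\max_k p(k|\bx^{\rm bad};\hat\theta)>1-\alpha$.

\subsection{Implicit bias and boundary tilting}

On separable data, gradient descent takes a linear classifier to the maximum margin direction \citep{soudry}. Adversarial training with Euclidean perturbations has the same limit \citep{li}; see also \citet{charles}. For homogeneous networks, \citet{lyuli} prove that limit directions are KKT points of a margin problem, and \citet{lyuzhu} treat adversarial training of deep models. Such points need not be even locally optimal \citep{vardi}. In our problem a KKT statement would not suffice, because the tilted and the untilted boundary can both be limits. Our proof uses the normalized margin argument of \citet{lyuli}. It also uses an idea found in \citet{chizat}: near a suboptimal limit, a small component of the parameter would grow too fast. Their result concerns infinitely wide networks and assumes convergence.

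\citet{tanay} introduced boundary tilting as an explanation of adversarial examples. \citet{melamed} prove that two-layer networks trained on data in a subspace are vulnerable in the orthogonal directions. There the orthogonal weights stay at their initial values, so a small initialization helps. Here training amplifies them to a relative size that does not depend on how small they were.

\section{Investigation of \FAT\ for linear classifiers}

\subsection{Theoretical analysis of \FAT}

Let the classes be $y=\pm1$, and take the logits
\[
g_y(\bx;\theta)=y\,\bw^\top\bx-b,\qquad \theta=(\bw,b)\in\mathbb R^d\times\mathbb R .
\]
Then $p(y|\bx;\theta)=\sigma(2y\,\bw^\top\bx)$, where $\sigma$ is the logistic function. This is logistic regression without intercept, together with one offset $b$ for the fake class. The decision boundary is the hyperplane with unit normal $\bv=\bw/\|\bw\|$. We fix $\epsilon,C>0$ and $\lambda\ge0$, and study the flow
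\begin{equation}\label{eq:flow}
\dot\theta=-\nabla_\theta J(\theta;\hat\theta)\big|_{\hat\theta=\theta}.
\end{equation}
No bad sample is discarded in (\ref{eq:flow}); we return to the parameter $\alpha$ in Section \ref{sec:quality}.

Let $\cS$ be the span of the inputs. The subscripts $\parallel$ and $\perp$ denote projections onto $\cS$ and $\cS^\perp$. Define the pseudo-labels $y_i={\rm sign}(\bw(0)^\top\bx_i)$ and put $\bz_i=y_i\bx_i$. As long as $\bw^\top\bz_i>0$, the adversarial direction at $\bx_i$ is $-\epsilon y_i\bv$ (see the appendix). Hence $\bx_i$ is at distance $\bv^\top\bz_i$ from the boundary, and $\bx_i^{\rm bad}$ is at distance $|\bv^\top\bz_i-C|$. The objective asks four scores of each input to be large:
\begin{align*}
q_{i1}&=\bw^\top\bz_i-b &&\text{($\bx_i$ is accepted as real)},\\
q_{i2}&=b-\bw^\top\bz_i+C\|\bw\| &&\text{($\bx_i^{\rm bad}$ is rejected by class $y_i$)},\\
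q_{i3}&=b+\bw^\top\bz_i-C\|\bw\| &&\text{($\bx_i^{\rm bad}$ is rejected by class $-y_i$)},\\
q_{i4}&=2(\bw^\top\bz_i-\epsilon\|\bw\|) &&\text{(the perturbed input keeps its label)}.
\end{align*}
Let
\[
Q(\theta)=\min_{i,k}q_{ik}(\theta),\qquad \gamma=\max_{\|\theta\|=1}Q(\theta).
\]
When $\lambda=0$ the offset plays no role, and we take $\theta=\bw$ and $Q=\min_i q_{i4}$. We use two conditions.

\begin{itemize}
\item[(A1)] The pseudo-labels agree with the given labels on $\cL$, and $Q(\theta(0))\ge Q_0$.
\item[(A2)] $\bw_\perp(0)\neq0$. In particular $\cS\ne\mathbb R^d$. We write $\bu=\bw_\perp(0)/\|\bw_\perp(0)\|$.
\end{itemize}

\begin{proposition}\label{p:global}
There is a constant $Q_0$, depending only on the data and on $(\epsilon,C,\lambda)$, such that the following holds under (A1) and (A2). The flow exists for all $t\ge0$, the signs of $\bw(t)^\top\bx_i$ never change, and $\bw_\perp(t)$ is a positive multiple of $\bu$. Moreover, as $t\to\infty$,
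\[
\frac{Q(\theta(t))}{\|\theta(t)\|}\to\gamma
\qquad\text{and}\qquad
\frac{\|\theta(t)\|}{\log t}\to\frac1\gamma .
\]
Thus every limit point of $\theta/\|\theta\|$ is a global maximizer of $Q$ on the unit sphere.
\end{proposition}

From now on, (A1) refers to this $Q_0$.

\begin{remark}
Time zero may be any moment of training, and (A1) says that the data have been fitted by then. Any $\theta$ with correct labels on $\cL$ and $Q(\theta)>0$ satisfies it after scaling up. For $\lambda>0$, it also holds as soon as $J$ is small enough and every input is accepted as real with probability at least $1/2$. Indeed, all terms of $J$ are nonnegative. A small $L^{\rm fake}$ makes $q_{i2}$ and $q_{i3}$ large. Since $P_{y_i}\ge1/4$, a small $L^{\rm true}$ forces $P_{y_i}$ close to one, so $q_{i1}$ is large. A small $L^{\rm VAT}$ then makes $q_{i4}$ large. The acceptance condition excludes the degenerate solution $b\to\infty$, which sends $L^{\rm true}$ and $L^{\rm fake}$ to zero by calling everything fake.
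\end{remark}

The next proposition compares the two methods on arbitrary data.

\begin{proposition}\label{p:cap}
Assume (A1) and (A2). If $\lambda=0$, then $\bv(t)$ converges to the unit vector that maximizes the margin $\min_i\bv^\top\bz_i$. If $\lambda>0$, then
\[
\limsup_{t\to\infty}\;\min_i\bv(t)^\top\bz_i\;\le\;\max\Big\{C,\;\epsilon+\frac C4\Big\}.
\]
\end{proposition}

The bound involves neither the data nor the value of $\lambda$. To identify the limit, let
\[
\eta=\min_{\bw\in\cS}\;\max_i\,|\bw^\top\bx_i-y_i|,
\]
and call a minimizer a \textit{Chebyshev fit} of the pseudo-labels.

\begin{proposition}\label{p:cheb}
Let $\lambda>0$ and assume (A1) and (A2). Then $\eta<1/2$. Suppose further that $\epsilon\le(3-2\eta)C/4$ and that some Chebyshev fit $\bw^\circ$ has $\|\bw^\circ\|\le1/C$. Then
\[
\gamma=\frac{(1-2\eta)\,C}{\sqrt{C^2+4}},\qquad
\max_i|\bv(t)^\top\bz_i-C|\to C\eta,
\]
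and every limit point of $\bv_\parallel(t)/C$ is a Chebyshev fit. If the Chebyshev fit is unique, then
\begin{equation}\label{eq:limit}
\bv(t)\to\bv^*:=C\bw^\circ+\sqrt{1-C^2\|\bw^\circ\|^2}\;\bu .
\end{equation}
\end{proposition}

For linearly independent inputs, $\eta=0$ and $\bw^\circ$ is the minimum-norm interpolant of the pseudo-labels. Its margin is $1/\|\bw^\circ\|$. So if this margin is at least $C$ and $\epsilon\le3C/4$, every input ends at distance exactly $C$ from the boundary. In particular, the bound of Proposition \ref{p:cap} is attained.

\subsection{Interpretation of \FAT}

The mechanism is visible in the identity $q_{i1}+q_{i2}=C\|\bw\|$. Only the length of $\bw$ separates an input from its own bad sample. Length in $\cS^\perp$ serves this purpose as well as length in $\cS$. It is also cheaper, because it does not raise the values $\bw^\top\bz_i$ that the offset $b$ has to cancel. The flow therefore moves weight into $\cS^\perp$ until the bad samples reach the boundary.

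For example, take the two inputs $\pm(M,0)\in\mathbb R^2$ with $M>C\ge4\epsilon/3$. \VAT\ converges to their perpendicular bisector. By (\ref{eq:limit}), the boundary of \FAT\ converges to a line at angle $\arcsin(C/M)$ to the line through the data. The farther apart the inputs are, the more the boundary tilts. Condition (A2) cannot be dropped: if $\bw_\perp(0)=0$, the boundary remains the bisector forever.

The bad samples also flatten the preference for wide gaps. For \VAT, the value $\gamma$ increases with the margin of the pseudo-labeling. For \FAT\ with linearly independent inputs and $\epsilon\le3C/4$, all pseudo-labelings with $\|\bw^\circ\|\le1/C$ have the same value $\gamma=C/\sqrt{C^2+4}$.

\section{Consequences for \FAT}

\subsection{Limiting confidence of bad samples}\label{sec:quality}

One might hope that discarding confident bad samples rules out the tilted limit. Since $\|\bw\|\to\infty$, Proposition \ref{p:cheb} does not decide this. The following sharper result does.

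\begin{proposition}\label{p:filter}
Let $\lambda>0$ and assume (A1) and (A2). Suppose that the inputs are linearly independent, $\|\bw^\circ\|<1/C$ and $\epsilon<3C/4$. Then $\|\bv(t)-\bv^*\|=O(1/\log t)$, and for every $i$,
\[
p(y_i|\bx_i^{\rm bad};\theta(t))\to\frac{C^2+4}{2C^2+4}.
\]
\end{proposition}

Hence, for every $\alpha<C^2/(2C^2+4)$, no bad sample meets the discarding rule after some time. From then on the trajectory also solves \FAT\ with that rule. For all sufficiently small $\alpha>0$, the whole trajectory does. When $C=2$, the limiting confidence is $2/3$ and the condition is $\alpha<1/3$. In this regime bad samples look ambiguous to the classifier whatever the data are, so their ambiguity says nothing about the quality of the boundary.

\subsection{Prediction performance on Gaussian mixtures}

Let the inputs be independent copies of $\bx=y\mu+\zeta$, where $y$ is a uniform sign and $\zeta\sim N(0,I_d)$ is independent of $y$. The test error of a unit normal $\bv$ is $\Phi(-\bv^\top\mu)$, where $\Phi$ is the standard normal distribution function. We consider the favorable case in which all pseudo-labels are correct. Given the data, we let $\bu$ be uniform on the unit sphere of $\cS^\perp$, as it is for an isotropic initialization.

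\begin{proposition}\label{p:gauss}
Fix $\epsilon\le3C/4$, and start each method from a state as above that satisfies (A1) and (A2). Let $n\to\infty$ with
\[
d\ge2n,\qquad \frac{\|\mu\|^2}{\log n}\to\infty,\qquad \frac{n\|\mu\|^4}{d}\to\infty,\qquad
\frac{n\|\mu\|^2}{n\|\mu\|^2+d}\to\beta\in[0,1].
\]
Such states exist with probability tending to one. The test error of the limiting classifier of \VAT\ tends to $0$ in probability, and that of \FAT\ tends to $\Phi(-C\beta)$ in probability.
\end{proposition}

So no amount of separation brings the limiting error of \FAT\ below $\Phi(-C)$. For $d=n^3$ and $\|\mu\|^2=n^{3/2}$, \VAT\ is asymptotically perfect while \FAT\ is asymptotically no better than a coin. The statement about \VAT\ is the familiar benign overfitting of the maximum margin classifier \citep{chatterji,cao}, and we include its short proof for completeness.

\subsection{Role of the tuning parameters}

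By (\ref{eq:limit}), the tilt vanishes when $C=1/\|\bw^\circ\|$ and grows as $C$ decreases. Thus $C$ acts as a target margin and should be of the size of the available margin. When $\eta=0$, the \VAT\ term has no influence on the limit for $\epsilon<3C/4$, and its score becomes active exactly at $\epsilon=3C/4$.

On MNIST, \citet{kim} report that a small $C$ is much more harmful than a large one, and their best pair is $(\epsilon,C)=(1.5,2)$, whose ratio is $3/4$. That experiment uses a ten-class network and a coarse grid, so the agreement may be a coincidence.

\section{Conclusion}

Bad samples that a linear classifier generates for itself do not direct its boundary to the middle of the gap. They hold it at a distance set by the tuning parameters, and they create a tilt off the data when the gap is wider than this distance. We have identified the limit, the limiting confidence of the bad samples and the cost in test error.

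Our dynamical results concern the long-time behavior of gradient flow after the data are fitted, for two classes with opposite weight vectors. They do not contradict the faster early training observed for \FAT. For deep networks we treat only minimum-norm fits (Section \ref{sec:deep}). The dynamics with more classes, unrelated weight vectors or hidden layers remain open.

\section{Appendix}

We write $\rho=\|\bw\|$, $R=\|\theta\|$ and $m_i=\bw^\top\bz_i$, and we let $m_-$ and $m_+$ be the smallest and largest $m_i$. With $j=(i,k)$, each score has the form
\[
q_j(\theta)=\ell_j^\top\theta+c_j\rho,\qquad c_j=0,\;C,\;-C,\;-2\epsilon\quad\text{for }k=1,2,3,4,
\]
where $\ell_j$ is a fixed vector whose $\bw$-part lies in $\cS$. When $\lambda=0$, only $k=4$ is used and $b$ is omitted. The constant $\kappa>0$ may change from line to line. Unless stated otherwise, it and the constants in $O(\cdot)$ depend only on the data and $(\epsilon,C,\lambda)$.

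\subsection{Proof of Proposition \ref{p:global}.}

We first reduce (\ref{eq:flow}) to a perturbed gradient flow. We then show that $Q/R$ converges, and finally that its limit is $\gamma$.

\step{1} We work in the region $\{Q\ge1\}$, where all $m_i$ are positive. If $\lambda>0$, we have
\[
2b=q_{i2}+q_{i3},\qquad m_i=q_{i1}+b,\qquad 2m_i=q_{i1}+q_{i3}+C\rho .
\]
These give $Q\le b\le m_i\le\|\bz_i\|\rho$ and $m_i\ge C\rho/2$, and therefore
\begin{equation}\label{eq:cone}
m_i\ge2Q,\qquad m_i\ge R/\kappa,\qquad \rho\ge R/\kappa .
\end{equation}
If $\lambda=0$, then $\rho=R$.

The divergence in (\ref{eq:adv}) at $\bx_i$ equals $\psi(2y_i\bw^\top\br)$, where $\psi(h)=\int_0^h(h-a)\sigma'(2m_i+a)\,da$. The function $\psi$ is strictly convex. Also $\psi(-h)>\psi(h)$ for $h>0$, because $\sigma'$ is even and decreasing on $[0,\infty)$. Thus $\br(\bx_i)=-\epsilon y_i\bv$, as \citet{kim} showed for small $\epsilon$.

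Since $\nabla_\bw\rho=\bv$, the scores have the same gradients whether or not the adversarial direction is frozen. We now examine the terms of (\ref{eq:J}). A labeled term has gradient $O(e^{-2m_i})$. The negative gradient of $L^{\rm VAT}(\bx_i)$ is $\{\sigma(-q_{i4})-\sigma(-2m_i)\}\nabla q_{i4}$. The fake loss is $\log(1+e^{-q_{i2}}+e^{-q_{i3}})$. Finally, $L^{\rm true}(\bx_i)=H(e^{-q_{i1}},e^{-2m_i})$, where
\[
H(A,B)=\frac{(1+B)\log(1+A+B)-B\log B}{1+A+B}.
\]
For $A,B\le1/e$, both $\partial_AH(A,B)-\partial_AH(A,0)$ and $B\,\partial_BH(A,B)$ are $O(B|\log B|)$. Also $\partial_AH(A,0)=(1-\log(1+A))/(1+A)^2$ is positive and equals $1+O(A)$. Define
\[
E=\frac1n\sum_i\Big[\log(1+e^{-q_{i4}})+\lambda H(e^{-q_{i1}},0)+\lambda\log(1+e^{-q_{i2}}+e^{-q_{i3}})\Big].
\]
Then $\dot\theta+\nabla E$ is a linear combination of $(\bz_i,0)$, $(\bv,0)$ and $(0,1)$ with coefficients $O(e^{-Q-R/\kappa})$. For $\lambda>0$ this follows from (\ref{eq:cone}), since the omitted terms are $O(m_ie^{-2m_i})$. For $\lambda=0$ they are $O(e^{-2m_i})$, and $2m_i=q_{i4}+2\epsilon R$.

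The ratio $E/e^{-Q}$ is bounded above and below by positive constants. Put $F=-\log E$. Then $\nabla F=\sum_j\pi_j\nabla q_j$, where
\begin{equation}\label{eq:pi}
0<\pi_j=\frac{\omega_je^{-q_j}}{\sum_l\omega_le^{-q_l}}\,\big(1+O(e^{-Q})\big),
\end{equation}
with $\omega_j=\lambda$ for $k\le3$ and $\omega_j=1$ for $k=4$. In particular $\nabla F$ is bounded. Change time by $d\tau=E\,dt$, and denote $d/d\tau$ by a prime. With $\bar c=\sum_j\pi_jc_j$, we obtain
\begin{equation}\label{eq:tau}
\theta'=\nabla F+O(e^{-R/\kappa}),\qquad
\bw_\perp'=\frac{\bar c+O(e^{-R/\kappa})}{\rho}\,\bw_\perp .
\end{equation}
The coefficient in the second equation is a scalar, so $\bw_\perp$ remains a positive multiple of $\bu$.

\step{2} Write $\nabla F=s\,\theta/R+T$ with $T\perp\theta$. The scores are homogeneous of degree one, so (\ref{eq:pi}) gives $Rs=\sum_j\pi_jq_j=Q+O(1)$. Fix $\kappa_0$ such that
\[
|F-Q|\le\kappa_0,\qquad |Rs-F|\le\kappa_0 .
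\]
While $Q\ge2\kappa_0+1$ we have $Rs\ge1$. The error in the first equation of (\ref{eq:tau}) is then at most $\delta s$, where $\delta=\delta(R)=\kappa Re^{-R/\kappa}$. Since $Q\le\kappa R$, we can choose $Q_0>4\kappa_0+1$ so large that $\delta(R)\le1/2$ for all $R\ge R(0)/2$. Using $s\le\|\nabla F\|$, we get
\begin{equation}\label{eq:mono}
(1-\delta)s\le R'\le(1+\delta)s,\qquad F'\ge(1-\delta)(s^2+\|T\|^2).
\end{equation}
So $R$ and $F$ increase, and $Q\ge Q_0-2\kappa_0>2\kappa_0+1$ persists. As $\theta'$ is bounded, the solution exists for all $\tau\ge0$, and no $m_i$ changes sign.

Let $G=(F-\kappa_0)/R$, so that $0<G\le s\le G+2\kappa_0/R$. By (\ref{eq:mono}),
\[
(\log G)'\ge\frac{F'}{Rs}-\frac{R'}R\ge\frac{\|T\|^2}{2sR}-\frac{2\delta s}{R}.
\]
The last term is integrable, because $s\,d\tau\le2\,dR$ and $\int\delta(R)R^{-1}dR<\infty$. Since $G$ and $s$ are bounded above, $G$ converges to a limit $G_\infty>0$, and
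\begin{equation}\label{eq:tan}
\int_0^\infty\frac{\|T\|^2}{R}\,d\tau<\infty .
\end{equation}
By (\ref{eq:mono}), $R\to\infty$. Hence $s$, $R'$ and $Q/R$ all tend to $G_\infty$. In particular $G_\infty\le\gamma$ and $R\sim G_\infty\tau$.

\step{3} Let $\theta^*=(\bw^*,b^*)$ be a unit vector with $Q(\theta^*)=\gamma$. The form of the scores gives
\begin{equation}\label{eq:key}
\gamma\sum_j\pi_j\le\sum_j\pi_jq_j(\theta^*)
=\nabla F^\top\theta^*+\bar c\,\big(\|\bw^*\|-\bv^\top\bw^*\big).
\end{equation}
Put $\xi=\bar c-s\rho/R$, which is bounded. The right side of (\ref{eq:key}) equals
\[
s\,\frac{\rho\|\bw^*\|+bb^*}{R}+T^\top\theta^*+\xi\big(\|\bw^*\|-\bv^\top\bw^*\big),
\]
and by the Cauchy--Schwarz inequality this is at most $s+\|T\|+2\max\{\xi,0\}$.

Suppose that $a:=(\gamma-G_\infty)/4>0$. We have $\sum_j\pi_j\to1$ and $s\to G_\infty$. So for large $\tau$, the inequality $\|T\|\le a$ implies $\xi\ge a$, and then $\xi/\rho\ge a/R$. At all other times $\xi/\rho\ge-\kappa/R$. In both cases
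\[
\frac\xi\rho\ge\frac aR-\frac{\kappa+a}{a^2}\cdot\frac{\|T\|^2}{R}.
\]
On the other hand, (\ref{eq:tau}) gives
\[
\Big(\log\frac{\|\bw_\perp\|}{R}\Big)'=\frac\xi\rho+O(e^{-R/\kappa}),
\]
where the logarithm is finite by (A2). Since $\int d\tau/R=\infty$, (\ref{eq:tan}) implies $\|\bw_\perp\|/R\to\infty$. This is impossible, so $G_\infty=\gamma$.

Finally, $F\sim\gamma R\sim\gamma^2\tau$ and $dt=e^Fd\tau$. Hence $t$ ranges over $[0,\infty)$ and $\log t\sim\gamma R$. \qed

\subsection{Proof of Proposition \ref{p:cap}.}

If $\lambda=0$, then $Q(\bv)=2(\min_i\bv^\top\bz_i-\epsilon)$ on the unit sphere. Its unique maximizer is the maximum margin direction, and Proposition \ref{p:global} applies.

Let $\lambda>0$. By Proposition \ref{p:global}, each limit point of $\theta/R$ is a positive multiple of a solution of
\begin{equation}\label{eq:prog}
\text{minimize }\rho^2+b^2\quad\text{subject to }q_{ik}\ge1\text{ for all }i,k .
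\end{equation}
Every feasible point has $C\rho=q_{i1}+q_{i2}\ge2$ and $b\ge1$. Suppose that a solution has $m_-/\rho>\max\{C,\epsilon+C/4\}$. Then for all $i$,
\[
q_{i3}=q_{i2}+2(m_i-C\rho)>1,\qquad q_{i4}>C\rho/2\ge1 .
\]
For a small $h>0$, replace $\bw_\parallel$ by $(1-h)\bw_\parallel$ and $b$ by $b-hm_-$. Lengthen $\bw_\perp$ so that $\rho$ is unchanged, which is possible because $\cS^\perp\ne\{0\}$. The new $q_{i1}$ is $(1-h)m_i+hm_--b\ge m_--b\ge1$. The score $q_{i2}$ increases by $h(m_i-m_-)\ge0$, and the other two scores remain above one. The new point is feasible and has a smaller $b^2$, which is a contradiction. \qed

\subsection{Proof of Proposition \ref{p:cheb}.}

By (A1), the program (\ref{eq:prog}) is feasible. Take a feasible point and put $h=(m_+-m_-)/2$. Adding the constraint $b-m_++C\rho\ge1$ to each of $b+m_--C\rho\ge1$ and $m_--b\ge1$ gives
\[
b\ge1+h,\qquad C\rho\ge2(1+h).
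\]
Also $m_-\ge1+b\ge2+h$. The vector $\bw_\parallel/(m_-+h)$ has largest residual $h/(m_-+h)$. Hence $h\ge\eta(m_-+h)\ge2\eta(1+h)$, that is, $(1+h)(1-2\eta)\ge1$. So $\eta<1/2$, and with $\Lambda=1/(1-2\eta)$ every feasible point satisfies
\begin{equation}\label{eq:lower}
b\ge\Lambda,\qquad C\rho\ge2\Lambda .
\end{equation}

These bounds are attained together. Take $b=\Lambda$ and $\bw=(2\Lambda/C)\bv^*$, with the unit vector $\bv^*$ of (\ref{eq:limit}). Then $|m_i-2\Lambda|\le2\eta\Lambda=\Lambda-1$, which gives $q_{i1},q_{i2},q_{i3}\ge1$. The condition on $\epsilon$ gives
\[
q_{i4}\ge4\Lambda(1-\eta-\epsilon/C)\ge\Lambda(1-2\eta)=1 .
\]
Therefore every solution of (\ref{eq:prog}) has equality in (\ref{eq:lower}), and $\gamma^{-2}=\Lambda^2(1+4/C^2)$. For such a solution, $q_{i2},q_{i3}\ge1$ read $|m_i-C\rho|\le\Lambda-1=\eta C\rho$. This says that $\bv_\parallel/C$ is a Chebyshev fit. The claims follow from Proposition \ref{p:global} and $\bv_\perp=(1-\|\bv_\parallel\|^2)^{1/2}\bu$. \qed

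\subsection{Proof of Proposition \ref{p:filter}.}

We keep the notation of the proof of Proposition \ref{p:global}. Here $\tau$ is large and constants may depend on the trajectory. By the preceding proof, $\gamma=C/\sqrt{C^2+4}$ and
\[
\theta/R\to\theta^*=\big((2\gamma/C)\,\bv^*,\;\gamma\big).
\]
Put $D=\gamma R-F+\kappa_0+1$. Then $D\ge\gamma R-Q+1\ge1$ and $D=o(\tau)$.

\step{1} For every $i$, the Cauchy--Schwarz inequality gives
\[
\gamma R\ge\frac{2C\rho+C^2b}{C^2+4}
=\frac{2q_{i1}+(2+C^2/2)\,q_{i2}+(C^2/2)\,q_{i3}}{C^2+4}.
\]
The right side is an average with positive weights, so
\begin{equation}\label{eq:sharp}
0\le q_{ik}-Q\le\kappa D\qquad(k=1,2,3).
\end{equation}
Since $q_{i3}-q_{i2}=2\rho\,(\bv_\parallel-C\bw^\circ)^\top\bz_i$, we get $\|\bv_\parallel-C\bw^\circ\|\le\kappa D/R$. As $\|C\bw^\circ\|<1$, it follows that $\|\bv-\bv^*\|\le\kappa D/R$.

\step{2} We use $1-\bv^\top\bv^*=\|\bv-\bv^*\|^2/2$ in (\ref{eq:key}) and absorb the exponentially small errors, which gives $\nabla F^\top\theta^*\ge\gamma-\kappa D^2/R^2$. Thus
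\[
V:=\|\nabla F-\gamma\theta^*\|^2\le\|\nabla F\|^2-\gamma^2+\kappa D^2/R^2 .
\]
By (\ref{eq:tau}) and $\gamma s\le(\gamma^2+\|\nabla F\|^2)/2$,
\begin{equation}\label{eq:D}
D'=\gamma s-\|\nabla F\|^2+O(e^{-R/\kappa})\le-\frac V2+\frac{\kappa D^2}{\tau^2}.
\end{equation}
Hence $1/D(\tau)\ge1/D(\tau_1)-\kappa/\tau_1$ for $\tau\ge\tau_1$. The right side is positive for large $\tau_1$, because $D=o(\tau)$. So $D$ is bounded, and Step 1 gives $\|\bv-\bv^*\|=O(1/R)=O(1/\log t)$.

Now (\ref{eq:D}) also gives $\int V\,d\tau<\infty$. The Hessian of $F$ is bounded on $\{Q\ge1\}$ and $\theta'$ is bounded, so $V$ is Lipschitz in $\tau$. Therefore $V\to0$.

\step{3} We have $q_{i4}/R\to4\gamma(1-\epsilon/C)>\gamma$, so $\pi_{i4}\to0$. With $\Pi_k=\sum_i\pi_{ik}$, the convergence $\nabla F\to\gamma\theta^*$ reads
\[
\sum_i(\pi_{i1}-\pi_{i2}+\pi_{i3})\bz_i+C(\Pi_2-\Pi_3)\bv^*\to\frac{2\gamma^2}{C}\bv^*,
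\qquad -\Pi_1+\Pi_2+\Pi_3\to\gamma^2 .
\]
The vectors $\bz_1,\dots,\bz_n,\bv^*$ are linearly independent. So $\pi_{i1}-\pi_{i2}+\pi_{i3}\to0$ and $\Pi_2-\Pi_3\to2\gamma^2/C^2$, and consequently $\Pi_1\to2\gamma^2/C^2$ and $\Pi_3\to\gamma^2/2$.

By (\ref{eq:pi}), $\pi_{i1}/\pi_{i3}=e^{2b-C\rho}(1+o(1))$, where the first factor does not depend on $i$. Hence this ratio tends to $\lim\Pi_1/\Pi_3=4/C^2$. By (\ref{eq:sharp}), $\pi_{i3}$ is bounded away from zero, so $\pi_{i2}/\pi_{i3}\to1+4/C^2$. The odds of class $y_i$ at $\bx_i^{\rm bad}$ are
\[
e^{2(m_i-C\rho)}=e^{q_{i3}-q_{i2}}=(1+o(1))\,\pi_{i2}/\pi_{i3},
\]
which gives the stated limit. \qed

\subsection{Proof of Proposition \ref{p:gauss}.}

Write $\bz_i=\mu+\zeta_i$, where the $\zeta_i$ are independent $N(0,I_d)$, and denote averages by a bar. The inputs are almost surely linearly independent. Let $P$ be the orthogonal projection onto the complement of the span of the differences $\zeta_i-\zeta_l$. Its range is a uniformly random subspace of dimension $d_0=d-n+1>d/2$, independent of $\bar\zeta\sim N(0,I_d/n)$. We have
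\[
\bw^\circ=P\bar\bz/\|P\bar\bz\|^2,
\]
because this vector lies in $\cS$ and has inner product one with each $\bz_i$. By the law of large numbers,
\[
\|P\mu\|^2=\frac{d_0}{d}\|\mu\|^2(1+o_P(1)),\qquad
\|P\bar\zeta\|^2=\frac{d_0}{n}(1+o_P(1)),
\]
and the cosine of the angle between $P\mu$ and $P\bar\zeta$ is $o_P(1)$. Hence $\|\bw^\circ\|\to0$ and $\mu^\top\bw^\circ\to\beta$ in probability.

On the event $\|\bw^\circ\|<1/C$, admissible starting states exist. Take $\bw=\bw^\circ+h\bu$ with $h>0$ so small that $C\rho<1$, and take $b=1-C\rho/2$. All scores are then positive, and we scale up.

Since $\bu\perp\bar\bz$, we have $\bu^\top\mu=-\bu^\top\bar\zeta$. Its second moment is at most $\mathbb E\|\bar\zeta\|^2/(d-n)\le2/n$. So (\ref{eq:limit}) gives $\mu^\top\bv^*\to C\beta$ in probability, which is the claim for \FAT.

The limit of \VAT\ is $\hat\bz/\|\hat\bz\|$, where $\hat\bz$ is the point of smallest norm in the convex hull of the $\bz_i$. We have
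\[
\mu^\top\hat\bz\ge\|\mu\|^2-\max_i|\mu^\top\zeta_i|=\|\mu\|^2(1-o_P(1)),\qquad
\|\hat\bz\|\le\|\bar\bz\|\le\|\mu\|+O_P\big(\sqrt{d/n}\big).
\]
Under our assumptions $\mu^\top\hat\bz/\|\hat\bz\|\to\infty$ in probability. \qed

\subsection{Extension of Proposition \ref{p:cheb} to deep networks}\label{sec:deep}

Let $f:\mathbb R^d\to\mathbb R$ be a fully connected ReLU network with weight matrices $W_1,\dots,W_L$, any fixed widths and unpenalized biases. Take the logits $g_y=yf-b$ and put $y_i={\rm sign}f(\bx_i)$. Let $\br_i$ be any nonzero maximizer in (\ref{eq:adv}) for this network, and let $\bx_i^{\rm bad}$ be the corresponding bad sample. The analogue of (\ref{eq:prog}) is to minimize $\sum_l\|W_l\|_F^2+b^2$ over the networks that classify the labeled data correctly and satisfy, for all $i$,
\begin{equation}\label{eq:deep}
|f(\bx_i)|-b\ge1,\qquad b-|f(\bx_i^{\rm bad})|\ge1,\qquad 2y_if(\bx_i+\br_i)\ge1 .
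\end{equation}
The pseudo-labels are not fixed in this problem.

\begin{proposition}
Let the inputs be linearly independent, $n<d$ and $\epsilon\le3C/4$. Suppose that some labeling that agrees with the given labels has $\|\bw^\circ\|\le1/C$. Then the minimum is attained. For every minimizer, each bad sample lies on the decision boundary $\{f=0\}$, and each input is at distance exactly $C$ from it.
\end{proposition}

\noindent\textbf{Proof)}
The first two constraints in (\ref{eq:deep}) give $b\ge1$ and $|f(\bx_i)-f(\bx_i^{\rm bad})|\ge2$. So the Lipschitz constant of $f$ satisfies ${\rm Lip}(f)\ge2/C$. The usual comparison of arithmetic and geometric means (see, e.g., \citealp{neyshabur}) gives
\[
\sum_l\|W_l\|_F^2+b^2\ge L\,{\rm Lip}(f)^{2/L}+b^2\ge L\,(2/C)^{2/L}+1 .
\]
This bound is attained. Choose a unit vector $\bv$ with $\bv_\parallel=C\bw^\circ$. Use one neuron in each layer, with incoming weight of norm $(2/C)^{1/L}$, and hidden biases large enough to keep these neurons active within distance $C$ of the data. With a suitable output bias, $f(\bx)=2\bv^\top\bx/C$ there. For $b=1$, the left sides of (\ref{eq:deep}) are $1$, $1$ and $4(1-\epsilon/C)\ge1$.

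Every minimizer therefore has $b=1$ and ${\rm Lip}(f)=2/C$. The second constraint now gives $f(\bx_i^{\rm bad})=0$. The first gives $|f(\bx_i)|\ge2$, so $f$ has no zero at distance less than $C$ from $\bx_i$. \qed

\end{document}
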